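\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{sassumption}{Standing Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\Rlo}{\mathbb{R}_{\geq 0}}
\newcommand{\Zl}{\mathbb{Z}}
\newcommand{\Zo}{\mathbb{Z}_{\geq 0}}
\newcommand{\Zp}{\mathbb{Z}_{>0}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\epsilon}

\title{Memory requirements of near-optimal transmission power policies for wireless control of nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a wireless transmitter must remember in order to save power in a feedback loop. The channel is i.i.d., acknowledgements are exact, and the transmitter is a time-invariant randomized finite-state machine that does not use the plant state. It must guarantee a strictly feasible decay rate $\mu$ for the mean of a Lyapunov function, knowing only that this function is multiplied by at most $a_S>0$ when a packet arrives and by at most $a_U$ otherwise. Define $r$ by $a_S^ra_U^{1-r}=\mu$. When the minimal power, as a function of the success probability, has positive curvature or is affine near $r$, we determine up to constant factors the number of states needed to come within $\eps$ of the optimal average power. The answer depends on the arithmetic of $r$. With positive curvature, it is $\eps^{-1/2}$ for rational $r$ and $\eps^{-5/6+o(1)}$ for almost every $r$. In the affine case, these orders become $\log(1/\eps)$ and $\eps^{-1/3+o(1)}$. A randomly rounded counter attains the bounds, and no other machine improves their order.
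\end{abstract}

\section{Introduction}

This work concerns the trade-off between two resources of a sensor in a wireless networked control system (WNCS): the power it spends and the memory it keeps from one time slot to the next. A transmitter with no memory has to provide, at every slot, a success probability that is sufficient on its own. A transmitter that remembers its acknowledgements can ease off after good luck and compensate after bad luck. The resulting saving can be large, and it is natural to ask how much memory it takes.

In wireless communications, the closest results relate power to the size of a buffer. Berry and Gallager \cite{berry} showed that, for strictly convex power curves, coming within $\eps$ of the minimal power requires a backlog of order at least $\eps^{-1/2}$. For piecewise linear curves, the order is $\log(1/\eps)$ \cite{neely}; see also \cite{vineeth,srivastava}. These results bound the \emph{range} of a physical quantity, such as a queue or a battery level, whose dynamics is given. They do not bound the number of states of a machine that is free to choose what it stores, and with what precision.

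In the control literature, a decrease of a Lyapunov function at every step is converted into a minimal success probability in \cite{gatsis}, state-dependent triggering is studied in \cite{tallapragada}, and power levels for nonlinear multi-link systems are designed in \cite{maass}. Our starting point is the framework of Varma, Postoyan, Quevedo and Mor\u{a}rescu \cite{varma}. There, a nonlinear loop is summarized by two Lyapunov rates, and the average power is minimized subject to a prescribed decay rate in the mean. Their transmitter waits $n$ slots after each success and then applies a channel threshold, so it is a machine with $n+1$ states. To our knowledge, the best use of a given number of states in this problem has not been studied.

We measure memory as Hellman and Cover did for hypothesis testing \cite{hellman}, by the number of states of a time-invariant randomized machine; see \cite{berg} for a survey. Memory lower bounds also exist for discounted partially observed control \cite{kutay} and for energy objectives in Markov decision processes \cite{dantam}. They do not cover the constraint met here, which bears on an exponential moment of the number of deliveries.

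We make three contributions.
\begin{itemize}
\item We determine, up to constant factors, the number of states needed for an excess power $\eps$ (Theorem~\ref{th:main}). This is done for every strictly feasible rate at which the power curve is positively curved or locally affine. For the usual success functions, only finitely many strictly feasible rates are left out. The answer is the product of a range and of a resolution $Q(\eps)$, which measures how well an explicit number $r$ is approximated by rationals.
\item We attain this order with a randomly rounded counter. In the curved case and for badly approximable $r$, it has of order $\eps^{-5/6}$ states, against $\eps^{-1}$ for the same counter without rounding.
\item We prove the matching lower bound for all randomized machines. We show that any near-optimal machine contains a hidden counter, whose stationary law is spread out at every scale between the resolution and the range.
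\end{itemize}

Several ingredients are borrowed. Counting deliveries against a target fraction is the delivery debt of \cite{hou}. Steering a buffer by a state-dependent drift, and the two orders for its range, come from \cite{berry,neely}. Stochastic rounding is classical \cite{croci}, as is the use of Perron vectors for exponential criteria \cite{howard}. Rational approximation is also known to govern how well a finite Markov chain imitates a rotation, through Karpelevich's description of the eigenvalues of stochastic matrices \cite{karpelevich,verbeken}. That phenomenon is the nearest relative of our factor $Q(\eps)$, although we do not use those results. The main difficulty here is to prove that range and resolution must \emph{multiply}, whatever the machine.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the main result. The upper and lower bounds are proved in Sections~\ref{sec:design} and~\ref{sec:lower}. Section~\ref{sec:cond} discusses the assumption on the power curve, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. Three proofs are placed in the Appendix.

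\textbf{Notation.} The distance from $x\in\Rl$ to the nearest integer is $\|x\|$, and $\|\cdot\|_1$ is the $L^1$ norm. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\Rlo$. The letter $C$ denotes positive constants, which may change from line to line. They depend only on the channel data and on $a_S,a_U,\mu$, and never on $\eps$ or on the policy. We write $f\asymp g$ when $g/C\le f\le Cg$.

\section{Problem statement}\label{sec:problem}

We recall the model of \cite{varma}, then define the policies and the quantity to be determined.

\subsection{Plant and controller model}

A plant sends its output over a wireless link to a controller designed by emulation. Let $\chi$ collect the plant state, the controller state and the held output $\hat y$. Let $s(t)=1$ if a packet is received at time $t\in\Zo$, and $s(t)=0$ otherwise. The closed loop is
\begin{equation}\label{eq:loop}
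\chi(t+1)=\begin{cases}f_S(\chi(t))&\text{if }s(t)=1,\\ f_U(\chi(t))&\text{if }s(t)=0.\end{cases}
\end{equation}

\begin{sassumption}[SA1]
Constants $0<a_S<\min\{1,a_U\}$ are given, and for some function $V$, some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$ and all $\chi$,
\[
\underline\alpha(|\chi|)\le V(\chi)\le\overline\alpha(|\chi|),\qquad V(f_S(\chi))\le a_SV(\chi),\qquad V(f_U(\chi))\le a_UV(\chi).
\]
\hfill$\Box$
\end{sassumption}

Sufficient conditions for SA1 can be found in \cite[Section V]{varma}.

\subsection{Communication setup}

In slot $t$, the transmitter may pay $P_S\geq0$ to measure the channel gain $h(t)$. We set $\sigma(t)=1$ if it does and $\sigma(t)=0$ otherwise. It then selects a power $P(t)\in[0,P_{\max}]$.

\begin{sassumption}[SA2]
The gain $h(t)$ is independent of the past and has a fixed law $\rho$ on a finite set $\mathcal H\subset\Rlo$. Given everything that precedes the reception, $s(t)=1$ with probability $\psi(P(t)h(t))$, where $\psi:\Rlo\to[0,1]$ is continuous and strictly increasing, with $\psi(0)=0$. The transmitter learns $s(t)$ before time $t+1$.\hfill$\Box$
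\end{sassumption}

A \emph{pure slot rule} either uses a fixed power without measuring the channel, or measures it and uses a power $\mathcal P(h(t))$. A \emph{slot rule} is a random choice of a pure slot rule. The largest success probability of a slot rule is
\[
\bar\eta:=\sum_{h\in\mathcal H}\rho(h)\psi(P_{\max}h)<1 .
\]
For $\eta\in[0,\bar\eta]$, let $c(\eta)$ be the least value of $\Ex[P(t)+P_S\sigma(t)]$ among slot rules with success probability $\eta$. The pairs (success probability, mean power) of pure rules form a compact set, and $c$ is the lower boundary of its convex hull. Hence the minimum is attained, $c$ is convex and bounded, $c(0)=0$, and $c(\eta)>0$ for $\eta>0$. We call $c$ the \emph{power curve}.

\subsection{Finite-state policies}

\begin{definition}
An \emph{$M$-state policy} has a memory $m(t)$ with $M$ possible values and a fixed initial value. In slot $t$, it applies a slot rule determined by $m(t)$. It then draws $m(t+1)$ from a law that depends on $m(t)$ and on whatever was drawn or observed during the slot, including $s(t)$. These rules do not depend on $t$, and each slot uses fresh randomness.\hfill$\Box$
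\end{definition}

The threshold policies of \cite{varma} are of this form, with $m(t)$ the time since the last success, saturated at $n+1$. As in \cite{varma}, decisions do not depend on $\chi$. We count only the information carried between slots: the fixed parameters of the policy and its random source are free, whereas a clock has to be stored in $m(t)$.

\subsection{Objectives}

A policy is \emph{admissible} for the rate $\mu$ if
\begin{equation}\label{eq:rate}
\Ex[V(\chi(t))]\le\mu^tV(\chi(0))\qquad\text{for all }t\in\Zo,
\end{equation}
for every initial state and every loop satisfying SA1 with the given $a_S,a_U$.

\begin{sassumption}[SA3]
$\bar\eta a_S+(1-\bar\eta)a_U<\mu<\min\{1,a_U\}$.\hfill$\Box$
\end{sassumption}

SA3 is strict feasibility: full power achieves the rate with some margin. Since $\mu<1$, \eqref{eq:rate} implies the stochastic stability property $\sum_t\Ex[\underline\alpha(|\chi(t)|)]<\infty$ of \cite{varma}. Define
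\[
\gamma:=\log\frac{a_U}{a_S},\qquad r:=\frac1\gamma\log\frac{a_U}{\mu},\qquad N(t):=\sum_{i=0}^{t-1}s(i).
\]
Then $\mu=a_S^ra_U^{1-r}$. By SA3 and the arithmetic-geometric mean inequality, $0<r<\bar\eta$.

\begin{lemma}\label{lem:adm}
A policy is admissible if and only if $\Ex[e^{\gamma(rt-N(t))}]\le1$ for all $t\in\Zo$.\hfill$\Box$
\end{lemma}
\begin{IEEEproof}
By SA1, $V(\chi(t))\le a_S^{N(t)}a_U^{t-N(t)}V(\chi(0))=\mu^te^{\gamma(rt-N(t))}V(\chi(0))$. For the converse, take the scalar plant $x(t+1)=a_Ux(t)+u(t)$ with feedback gain $a_S-a_U$ and the zeroing strategy. Then $f_S(x,\hat y)=(a_Sx,0)$ and $f_U(x,\hat y)=(a_Ux+(a_S-a_U)\hat y,0)$. SA1 holds with $V=|x|+|\hat y|$, and the above inequality is an equality when $\hat y(0)=0$.
\end{IEEEproof}

The average power of a policy is
\[
J:=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Ex[P(t)+P_S\sigma(t)],
\]
where the limit exists because $m(\cdot)$ is a finite Markov chain. By Lemma~\ref{lem:adm} and Jensen's inequality, admissibility implies $\Ex[N(t)]\ge rt$. As $c$ is convex and increasing, this gives $J\ge c(r)$, however much memory is used. We take $c(r)$ as the benchmark, and our objective is to determine
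\[
M(\eps):=\min\{M:\text{ some admissible $M$-state policy has }J\le c(r)+\eps\}.
\]

\begin{remark}\label{rem:source}
A one-state policy with success probability $\eta$ is admissible if and only if $\eta a_S+(1-\eta)a_U\le\mu$, that is, $\eta\ge\eta_1:=(a_U-\mu)/(a_U-a_S)$. We have $\eta_1>r$. Proposition~1 in the arXiv version of \cite{varma}, taken with $n=0$, states that $\eta\geq r$ is enough. Its proof estimates $\Ex[\log V]$, which does not bound $\log\Ex[V]$ from above, and the scalar loop of Lemma~\ref{lem:adm} with $\eta=r$ is a counterexample. We keep the objective \eqref{eq:rate} of \cite{varma} and do not use that proposition.\hfill$\Box$
\end{remark}

\section{Memory and excess power}\label{sec:main}

Two features of $r$ matter: the shape of $c$ around it and its rational approximations. We describe both before stating the result.

\subsection{Shape of the power curve}

\begin{assumption}\label{ass:shape}
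The point $r$ is either \emph{curved}, meaning that $c$ is twice continuously differentiable near $r$ with $c''(r)>0$, or \emph{flat}, meaning that $c$ is affine near $r$.\hfill$\Box$
\end{assumption}

Assumption~\ref{ass:shape} is in force in Sections~\ref{sec:main}--\ref{sec:lower} and in the Appendix. We set
\[
\lambda:=c'(r)\ge c(r)/r>0,\qquad \Gamma(\eta):=c(\eta)-c(r)-\lambda(\eta-r)\ge0 .
\]
When $r$ is curved, Taylor's formula near $r$, with convexity and boundedness away from $r$, gives
\begin{equation}\label{eq:quad}
\Gamma(\eta)\asymp(\eta-r)^2\qquad\text{on }[0,\bar\eta].
\end{equation}

\subsection{The resolution}

For $\eps\in(0,1)$, define
\begin{equation}\label{eq:Q}
Q(\eps):=\min\{q\in\Zp:\ \|qr\|\le\eps q^2\},\qquad H(\eps):=\log\Big(2+\frac1{\eps Q(\eps)^2}\Big).
\end{equation}
We often write $Q$ and $H$ for short. The meaning of \eqref{eq:Q} is that unbiased random rounding of $r$ to a multiple of $1/q$ has a variance of order $\|qr\|/q^2$.

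\begin{lemma}\label{lem:arith}
(i) For $k\in\Zp$, the integer $q=kQ(\eps)$ satisfies $\|qr\|\le\eps q^2/k$. In particular, $Q(\eps)\le Q(\eps/k)\le kQ(\eps)$.

(ii) If $Q\ge2$, there is $q\in\Zp$ with $\eps Qq/2\le\|qr\|\le1/Q$.\hfill$\Box$
\end{lemma}
\begin{IEEEproof}
Item (i) follows from $\|kQr\|\le k\|Qr\|\le k\eps Q^2$. For (ii), Dirichlet's approximation theorem provides $1\le q<Q$ with $\|qr\|\le1/Q$. Let $k\geq1$ be the largest integer with $kq<Q$, so that $kq\ge Q/2$. By minimality of $Q$, we have $k\|qr\|\ge\|kqr\|>\eps k^2q^2$. Hence $\|qr\|>\eps kq^2\ge\eps Qq/2$.
\end{IEEEproof}

\subsection{Main result}

\begin{theorem}\label{th:main}
Under SA1--SA3 and Assumption~\ref{ass:shape}, for all sufficiently small $\eps>0$,
\begin{equation}\label{eq:main}
M(\eps)\asymp\begin{cases}Q(\eps)\,\eps^{-1/2}&\text{if $r$ is curved,}\\ Q(\eps)\,H(\eps)&\text{if $r$ is flat.}\end{cases}
\end{equation}
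The lower bounds still hold if admissibility is weakened to
\begin{equation}\label{eq:weak}
\limsup_{t\to\infty}\frac1t\log\Ex[e^{\gamma(rt-N(t))}]\le0 .
\end{equation}
\hfill$\Box$
\end{theorem}
\begin{IEEEproof}
Let $R(\eps)$ be the right-hand side of \eqref{eq:main}. Propositions~\ref{prop:curved} and~\ref{prop:flat} below give admissible policies with at most $CR(\eps)$ states and $J\le c(r)+k\eps$, where the integer $k$ does not depend on $\eps$. Apply them with $\eps/k$ in place of $\eps$. Lemma~\ref{lem:arith}(i) gives $R(\eps/k)\le k^2R(\eps)$, which proves the upper bounds. The lower bounds are Proposition~\ref{prop:lower}.
\end{IEEEproof}

In particular, allowing an arbitrary overshoot constant in \eqref{eq:rate} does not change the order of the memory.

To make \eqref{eq:main} explicit, recall that an irrational $r$ is \emph{badly approximable} if $\inf_{q\geq1}q\|qr\|>0$, as is the case for every quadratic irrational. Its \emph{type} is $\omega:=\limsup_{q\to\infty}\log(1/\|qr\|)/\log q\in[1,\infty]$. Almost every real number has type $1$ \cite{khinchin}.

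\begin{corollary}\label{cor:exp}
Under the assumptions of Theorem~\ref{th:main}, $M(\eps)$ has the following orders as $\eps\to0$.
\begin{center}
\begin{tabular}{l|c|c}
&$r$ curved&$r$ flat\\\hline
$r$ rational&$\eps^{-1/2}$&$\log(1/\eps)$\\
$r$ badly approximable&$\eps^{-5/6}$&$\eps^{-1/3}\log(1/\eps)$\\
$r$ of type $1$ (almost every $\mu$)&$\eps^{-5/6+o(1)}$&$\eps^{-1/3+o(1)}$
\end{tabular}
\end{center}
More generally, if $r$ is flat and irrational of type $\omega$, the lower and upper limits of $\log M(\eps)/\log(1/\eps)$ are $1/(\omega+2)$ and $\omega/(2\omega+1)$, read as $0$ and $1/2$ when $\omega=\infty$. If $r$ is curved, $1/2$ is added to both.\hfill$\Box$
\end{corollary}
\begin{IEEEproof}
The computation is in Appendix~\ref{app:cor}.
\end{IEEEproof}

\section{Policy design}\label{sec:design}

We first describe a family of admissible counters, and then tune it to each of the two cases.

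\subsection{Randomly rounded counters}

The memory is a credit $b$, which gains $1$ at each delivery and loses slightly more than $r$ at each slot. The design parameters are:
\begin{itemize}
\item an integer $L\ge3$ and a finite set $G\subset[-L,L]$ that contains all integers of this interval and whose consecutive points are at most $1/\gamma$ apart;
\item on $G^\circ:=G\cap[-L+1,L-1]$, a \emph{margin} $d(b)\in[0,1-r]$ and a \emph{drift} $v(b)$ such that $\eta(b):=r+d(b)+v(b)\in[0,\bar\eta]$.
\end{itemize}
For $y\in[-L,L]$, let $y_-\le y\le y_+$ be the nearest points of $G$ on each side. Let $\mathcal R(y)\in\{y_-,y_+\}$ be random with mean $y$, so that $\Var\mathcal R(y)=(y-y_-)(y_+-y)$. By SA3, we can fix $p_0\in(0,1)$ with
\begin{equation}\label{eq:p0}
(1+p_0e^{2\gamma})\big(\bar\eta a_S+(1-\bar\eta)a_U\big)\le\mu .
\end{equation}
The policy has state set $G$ and starts at $b(0)=-L$. In state $b$, it uses a cheapest slot rule with success probability $\eta(b)$, observes the outcome $s$, and moves to $b^+$ as follows.
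\begin{enumerate}
\item If $b\in G^\circ$, then $b^+=\mathcal R(b+s-r-d(b))$.
\item If $b>L-1$, then $\eta(b):=0$ and $b^+=L-2$.
\item If $b<-L+1$, then $\eta(b):=\bar\eta$. Independently of $s$, $b^+=-L+2$ with probability $p_0$, and $b^+=b$ otherwise.
\end{enumerate}
We always have $|b^+-b|\le2$, and $\Ex[b^+-b\mid b]=v(b)$ on $G^\circ$. Let $\pi$ be the Ces\`aro limit of the law of $b(t)$, which is a stationary law, and let $\pi_\partial:=\pi(G\setminus G^\circ)$.

\begin{lemma}\label{lem:counter}
Suppose that
\begin{equation}\label{eq:margin}
\gamma\Var\mathcal R(b+s-r-d(b))\le d(b)\qquad\text{for all }b\in G^\circ,\ s\in\{0,1\}.
\end{equation}
Then the policy is admissible, and
\begin{equation}\label{eq:cost}
J-c(r)\le\sum_{b\in G^\circ}\pi(b)\big[\lambda d(b)+\Gamma(\eta(b))\big]+C\pi_\partial .
\end{equation}
\hfill$\Box$
\end{lemma}
\begin{IEEEproof}
Let $D:=b^+-b-s+r$. We check that $\Ex[e^{\gamma D}\mid b]\le1$. In case 1), $D=X-d(b)$, where the rounding error $X$ is centered given $(b,s)$ and $|\gamma X|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, \eqref{eq:margin} gives $\Ex[e^{\gamma X}\mid b,s]\le1+\gamma d(b)\le e^{\gamma d(b)}$. In case 2), $D\le r-1<0$. In case 3), the claim follows from \eqref{eq:p0}, because $\Ex[e^{\gamma(r-s)}]=(\bar\eta a_S+(1-\bar\eta)a_U)/\mu$.

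Hence $\exp\big(\gamma(b(t)+L+rt-N(t))\big)$ is a supermartingale that starts at $1$. Since $b(t)+L\ge0$, Lemma~\ref{lem:adm} gives admissibility.

Next, $J=\sum_b\pi(b)c(\eta(b))$, and $c(\eta(b))-c(r)=\lambda d(b)+\lambda v(b)+\Gamma(\eta(b))$ on $G^\circ$. The increment $b^+-b$ has mean zero under $\pi$, so $\sum_{G^\circ}\pi(b)v(b)\le2\pi_\partial$. As $c$ is bounded, \eqref{eq:cost} follows.
\end{IEEEproof}

The arithmetic enters through one estimate. Let $k_0\ge2\gamma$ be an integer and $q:=k_0Q$. Suppose that $b\in G^\circ$ and that $G$ coincides with $q^{-1}\Zl$ on each cell $[j,j+1]\subset[-L,L]$, $j\in\Zl$, that meets $[b-1,b+1]$. The point $b+s-r-\eps$ is within $\|qr\|/q+\eps$ of $q^{-1}\Zl$. By Lemma~\ref{lem:arith}(i),
\begin{equation}\label{eq:var}
\Var\mathcal R(b+s-r-\eps)\le\frac{\|qr\|}{q^2}+\frac\eps q\le\frac{2\eps}{k_0}\le\frac\eps\gamma .
\end{equation}
Thus \eqref{eq:margin} holds at $b$ with $d(b)=\eps$.

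\subsection{The curved case}

\begin{proposition}\label{prop:curved}
If $r$ is curved and $\eps$ is small enough, there is an admissible policy with at most $CQ\eps^{-1/2}$ states and $J\le c(r)+C\eps$.\hfill$\Box$
\end{proposition}
\begin{IEEEproof}
Take $L:=\lceil\eps^{-1/2}\rceil$, $q:=\lceil2\gamma\rceil Q$, $G:=q^{-1}\Zl\cap[-L,L]$ and $d\equiv\eps$. There are $2Lq+1$ states, and \eqref{eq:margin} holds by \eqref{eq:var}. Fix $A\ge4$ with $36/A\le\min\{r,\bar\eta-r\}$. With $L':=L+A$, set
\[
\phi(b):=-\log(L'^2-b^2),\qquad w(b):=\frac1{L'-b}+\frac1{L'+b},\qquad v(b):=-18\phi'(b).
\]
Since $|\phi'|\le1/A$ on $[-L,L]$, we have $\eta(b)\in[0,\bar\eta]$ for small $\eps$.

Direct computation gives $\phi'^2=w^2-2w/L'\ge w^2/2-2/L^2$ and $\phi''\le w^2$. As $A\ge4$, we have $\phi''\le4w(b)^2$ within distance $2$ of $b\in G$. By Taylor's formula, for $b\in G^\circ$,
\[
\Ex[\phi(b^+)-\phi(b)\mid b]\le-18\phi'(b)^2+8w(b)^2\le-w(b)^2+36\eps .
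\]
For $L-2\le|y|\le L$ and small $\eps$, we have $|\phi'(y)|\ge1/(A+2)-1/L\ge1/(2A+4)$. In cases 2) and 3), the credit never moves outwards, and with probability at least $p_0$ it moves inwards by at least $1$ within this region. The mean increment of $\phi$ is then at most $-p_0/(2A+4)$. Averaging over $\pi$ gives
\[
\sum_{b\in G^\circ}\pi(b)w(b)^2+\frac{p_0}{2A+4}\,\pi_\partial\le36\eps .
\]
Finally, $|\phi'|\le w$ and \eqref{eq:quad} give $\Gamma(\eta(b))\le C(\eps^2+w(b)^2)$. We conclude with \eqref{eq:cost}.
\end{IEEEproof}

\begin{remark}
To dispense with rounding on $q^{-1}\Zl$ while keeping a constant margin $d\le\eps$, one needs $r+d\in q^{-1}\Zl$. For badly approximable $r$, this forces $q\ge\eps^{-1/2}/C$. The same range then contains at least $\eps^{-1}/C$ states.\hfill$\Box$
\end{remark}

\subsection{The flat case}

Here a constant drift costs nothing, so the credit has exponential tails. We use a coarser grid where the credit rarely goes.

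\begin{proposition}\label{prop:flat}
If $r$ is flat and $\eps$ is small enough, there is an admissible policy with at most $CQH$ states and $J\le c(r)+C\eps$.\hfill$\Box$
\end{proposition}
\begin{IEEEproof}
Fix $v_0\in(0,p_0]$ such that $\Gamma=0$ on $[r-2v_0,r+2v_0]\subset[0,\bar\eta]$, and assume $\eps\le v_0$. Set $\kappa:=v_0/8$, $k_0:=\lceil2\gamma/v_0\rceil$, $L:=\lceil\kappa^{-1}\log(1/\eps)\rceil$ and $v(b):=-v_0\operatorname{sign}(b)$. To obtain $G$, divide each cell $[j,j+1]$, $-L\le j<L$, into $q_j$ equal parts, where
\[
q_j:=k_0\min\big\{Q,\lceil\eps^{-1/2}e^{-\kappa|j|/2}\rceil\big\}.
\]

\emph{Margins.} If $q_j=k_0Q$ for all cells meeting $[b-1,b+1]$, take $d(b):=\eps$. Then \eqref{eq:margin} follows from \eqref{eq:var}. Otherwise, take $d(b):=\min\{v_0,\eps e^{\kappa|b|}\}$. All these cells have $|j|\le|b|+2$, and for one of them $Q$ exceeds the other term of the minimum. Therefore they all satisfy
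\[
q_j\ge k_0\max\{1,\eps^{-1/2}e^{-\kappa(|b|+2)/2}\}.
\]
The rounding variance in cell $j$ is at most $1/(4q_j^2)\le k_0^{-2}\min\{1,\eps e^{\kappa|b|}\}$. As $\gamma/k_0^2\le v_0$, \eqref{eq:margin} holds again.

\emph{Power.} For $|b|\ge2$, the variable $X:=|b^+|-|b|$ satisfies $|X|\le2$ and $\Ex[X\mid b]\le-v_0$. Hence $\Ex[e^{\kappa X}\mid b]\le1-\kappa v_0+4\kappa^2=1-4\kappa^2$. For $|b|<2$, we have $|b^+|\le4$. By stationarity, $S:=\sum_b\pi(b)e^{\kappa|b|}$ satisfies $S\le(1-4\kappa^2)S+e^{4\kappa}$, so $S\le C$. It follows that $\pi_\partial\le Se^{-\kappa(L-1)}\le C\eps$ and $\sum_{G^\circ}\pi(b)d(b)\le\eps S\le C\eps$. Since $\Gamma(\eta(b))=0$ on $G^\circ$, \eqref{eq:cost} gives $J\le c(r)+C\eps$.

\emph{States.} The cells with $|j|\le H/\kappa$ contribute at most $CQH$ points. For the other cells, $\eps^{-1/2}\le Qe^{H/2}$ gives $q_j\le k_0(1+Qe^{-(\kappa|j|-H)/2})$, so they contribute at most $C(L+Q)$ points. Finally, $H\ge\log2$ and $\log(1/\eps)\le2\log Q+H$, so $L+Q\le CQH$.
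\end{IEEEproof}

\section{Lower bounds for arbitrary policies}\label{sec:lower}

Throughout this section, we fix an $M$-state policy that satisfies \eqref{eq:weak} and $J\le c(r)+\eps$. We write $\eta(i)$ for its success probability in state $i$.

\subsection{A hidden counter}

The states of the policy have no structure a priori. The next lemma places them on the real line so that they behave approximately like a credit.

\begin{lemma}\label{lem:hidden}
There are a recurrent class $\mathcal S$ of states, with stationary law $\pi$, and a map $F:\mathcal S\to\Rl$ with the following properties. Start the policy with $m(0)\sim\pi$, and set
\[
Y(t):=F(m(t)),\qquad Z(t):=Y(t)-Y(0)-N(t)+rt .
\]
Then $\Ex[\eta(m(0))]\ge r$, $\Ex[\Gamma(\eta(m(0)))]\le\eps$, and
\begin{equation}\label{eq:track}
\Ex[\min\{1,\Omega|Z(t)|\}]\le C\Omega\sqrt{\eps t}\qquad\text{for all }\Omega\ge1,\ t\in\Zo .
\end{equation}
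\hfill$\Box$
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:hidden}.
\end{IEEEproof}

From now on, we work with this stationary process and write $Y:=Y(0)$. The variable $Y$ takes at most $M$ values. Its law is nevertheless almost invariant under many translations.

\begin{lemma}\label{lem:shift}
Let $g:\Rl\to[-1,1]$ be $\Omega$-Lipschitz with $\Omega\ge1$, and let $z=n-jr$ with $n\in\Zl$ and $j\in\Zo$. If $g$ is $1$-periodic, or if $r$ is curved, then
\[
\big|\Ex[g(Y+z)]-\Ex[g(Y)]\big|\le C\big(\eps\Omega^2(j+z^2)\big)^{1/4}.
\]
\hfill$\Box$
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:shift}.
\end{IEEEproof}

\subsection{Comparison across scales}

For $\delta>0$, define the triangular kernel, the smoothed density of $Y$ and its periodization by
\[
\Lambda_\delta(y):=\frac1\delta\max\Big\{0,1-\frac{|y|}\delta\Big\},\qquad\nu_\delta(y):=\Ex[\Lambda_\delta(y-Y)],\qquad\tilde\nu_\delta(y):=\sum_{n\in\Zl}\nu_\delta(y+n).
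\]
Norms of periodic functions are taken over $[0,1]$. Note that $\tilde\nu_1\equiv1$.

Let $B\ge1$ and $\eps\le B^{-2}$. Let $\delta_0$ be the smallest number in $\{2^k:k\in\Zl\}$ that is at least $\min\{1,B/Q\}$. Let $\delta_1$ be the largest one that is at most $1/(B\sqrt\eps)$. Then
\begin{equation}\label{eq:scales}
\frac1Q\le\delta_0\le\frac{2B}Q,\qquad\delta_0\le1\le\delta_1,\qquad\delta_1\ge\frac1{2B\sqrt\eps}.
\end{equation}

\begin{lemma}\label{lem:scales}
With $C$ independent of $B$, we have $\|\tilde\nu_{\delta_0}-1\|_1\le CB^{-1/4}$. If $r$ is curved, we also have $\|\nu_{\delta_0}-\nu_{\delta_1}\|_1\le CB^{-1/4}$.\hfill$\Box$
\end{lemma}
\begin{IEEEproof}
We begin with the second claim. Set $T_\delta(z):=\|\nu_\delta(\cdot-z)-\nu_\delta\|_1$. This function of $z$ is even, and it is $(2/\delta)$-Lipschitz because $\|\Lambda_\delta'\|_1=2/\delta$. The identity $4\Lambda_{2\delta}=\Lambda_\delta(\cdot-\delta)+2\Lambda_\delta+\Lambda_\delta(\cdot+\delta)$ gives
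\begin{equation}\label{eq:double}
\|\nu_{2\delta}-\nu_\delta\|_1\le T_\delta(\delta)/2 .
\end{equation}
By duality, $T_\delta(z)$ is the supremum of $\Ex[g(Y+z)]-\Ex[g(Y)]$ over the convolutions $g=u*\Lambda_\delta$ with $u$ measurable and $|u|\le1$. Such a function $g$ is bounded by $1$ and is $(2/\delta)$-Lipschitz, so Lemma~\ref{lem:shift} applies to it. Let $\delta$ be a power of two with $\delta_0\le\delta<\delta_1$.

\emph{Scales $\delta\ge1$.} Here $\delta$ is an integer. Lemma~\ref{lem:shift} with $j=0$, $z=\delta$ and $\Omega=2$ gives
\begin{equation}\label{eq:coarse}
T_\delta(\delta)\le C(\eps\delta^2)^{1/4}.
\end{equation}

\emph{Scales $\delta<1$.} Here $\delta_0<1$, so $Q\delta\ge Q\delta_0\ge B$ and $Q\ge2$. Take $q$ from Lemma~\ref{lem:arith}(ii), and let $p$ be an integer nearest to $qr$. Set $k:=\lfloor\delta/\|qr\|\rfloor\ge1$, $j:=kq$ and $z:=kp-jr$. The two inequalities of Lemma~\ref{lem:arith}(ii) give
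\[
\delta-\frac1Q\le|z|\le\delta,\qquad1\le j\le\frac{2\delta}{\eps Q}.
\]
With $\Omega=2/\delta$, we get $\eps\Omega^2(j+z^2)\le2\eps\Omega^2j\le16/(Q\delta)$. Hence
\begin{equation}\label{eq:fine}
T_\delta(\delta)\le T_\delta(z)+\frac2{Q\delta}\le C(Q\delta)^{-1/4}.
\end{equation}

We now sum \eqref{eq:double} over $\delta$. The bounds \eqref{eq:coarse} and \eqref{eq:fine} form geometric series, whose largest terms are at most $CB^{-1/2}$ and $CB^{-1/4}$. This proves the second claim.

For the first claim, repeat the argument with $\tilde\nu_\delta$ in place of $\nu_\delta$, over the scales $\delta_0\le\delta<1$ only. The functions $u$ and $g$ are now $1$-periodic, so Lemma~\ref{lem:shift} needs no curvature. We conclude with $\tilde\nu_1\equiv1$.
\end{IEEEproof}

\subsection{Counting the states}

\begin{proposition}\label{prop:lower}
For small $\eps$, we have $M\ge Q\eps^{-1/2}/C$ if $r$ is curved, and $M\ge QH/C$ if $r$ is flat.\hfill$\Box$
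\end{proposition}
\begin{IEEEproof}
Fix the constant $B$ so that the bounds of Lemma~\ref{lem:scales} are at most $r/16$.

\emph{Curved case.} The density $\nu_{\delta_0}$ is carried by a set of measure at most $2M\delta_0$. By Lemma~\ref{lem:scales}, $\nu_{\delta_1}$ gives mass at least $1/2$ to this set. Since $\nu_{\delta_1}\le1/\delta_1$, \eqref{eq:scales} yields
\[
M\ge\frac{\delta_1}{4\delta_0}\ge\frac{Q}{16B^2\sqrt\eps}.
\]

\emph{Flat case.} We use runs of failures to find many states above each typical fractional part. Let $\zeta:=1-\bar\eta>0$ and $k\in\Zo$, and write $\Pr_i$ for the probability given $m(0)=i$. Call $i\in\mathcal S$ \emph{good} if
\begin{equation}\label{eq:good}
{\Pr}_i\big(N(k)\ge rk/2\big)\ge\frac r4\qquad\text{and}\qquad{\Pr}_i\big(|Z(k)|>\delta_0\big)<\frac r4\zeta^k .
\end{equation}
Since $N(k)\le k$ and $\Ex[N(k)]\ge rk$, we have $\Pr(N(k)\ge rk/2)\ge r/2$. The first condition therefore holds on a set of $\pi$-measure at least $r/4$. By \eqref{eq:track} with $\Omega=1/\delta_0\le Q$ and Markov's inequality, the second condition fails on a set of $\pi$-measure at most $CQ\sqrt{\eps k}\,\zeta^{-k}$.

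Let $k\geq0$ be the largest integer for which this last quantity is at most $r/8$. The good states then have $\pi$-measure at least $r/8$. By maximality, $(e/\zeta)^{k+1}\ge1/(CQ\sqrt\eps)$, so that
\begin{equation}\label{eq:k}
k+1\ge H/C .
\end{equation}

Let $i$ be good and let $n$ be an integer with $0\le n\le rk/2$. With $\Pr_i$-probability at least $r/4$, the count $N$ reaches $n$ by time $k$. Each later slot is a failure with conditional probability at least $\zeta$. Hence $\Pr_i(N(k)=n)\ge r\zeta^k/4$. By \eqref{eq:good}, some path from $i$ has both $N(k)=n$ and $|Z(k)|\le\delta_0$. Its final state $i'$ satisfies
\begin{equation}\label{eq:near}
|F(i')-(F(i)+n-rk)|\le\delta_0 .
\end{equation}

Let $\mathcal E$ be the set of $y\in[0,1)$ such that $\|y-F(i)\|\le\delta_0$ for some good $i$. Then $\int_{\mathcal E}\tilde\nu_{\delta_0}\ge r/8$, so $\mathcal E$ has measure at least $r/16$ by Lemma~\ref{lem:scales}. Let $\mathcal U\subset\Rl$ be the closed $2\delta_0$-neighborhood of $F(\mathcal S)$, which has measure at most $4M\delta_0$. By \eqref{eq:near}, for each $y\in\mathcal E$, the set $y-rk+\Zl$ meets $\mathcal U$ in at least $\lfloor rk/2\rfloor+1$ points. Integrating over $y$ gives
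\[
4M\delta_0\ge\frac r{16}\big(\lfloor rk/2\rfloor+1\big).
\]
Together with \eqref{eq:scales} and \eqref{eq:k}, this yields $M\ge QH/C$.
\end{IEEEproof}

\section{Conditions ensuring Assumption~\ref{ass:shape}}\label{sec:cond}

For success functions given by the usual formulas, Assumption~\ref{ass:shape} excludes only finitely many rates. To prove this, we use three facts about o-minimal structures on the real field \cite{dries}. A definable subset of $\Rl$ is a finite union of points and intervals. A definable function on an interval is twice continuously differentiable outside a finite set. The structure $\Rl_{\mathrm{an},\exp}$, generated by the exponential and by analytic functions restricted to compact boxes, is o-minimal.

\begin{proposition}\label{prop:tame}
Suppose that the restriction of $\psi$ to $[0,P_{\max}\max\mathcal H]$ is definable in $\Rl_{\mathrm{an},\exp}$. Then Assumption~\ref{ass:shape} holds for all but finitely many $\mu$ satisfying SA3.\hfill$\Box$
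\end{proposition}
\begin{IEEEproof}
Since $\mathcal H$ is finite, the set of pairs (success probability, mean power) of pure slot rules is definable. Its convex hull is definable by Carath\'eodory's theorem, and hence so is $c$. Thus $c''$ exists and is continuous outside a finite set, and its zero set is a finite union of points and intervals. As $c''\ge0$, all but finitely many points of $(0,\bar\eta)$ are curved or flat. Finally, the map $\mu\mapsto r$ is injective.
\end{IEEEproof}

This covers $\psi(x)=e^{-1/x}$, as well as any $\psi$ that is an entire function of $\sqrt x$, such as a polynomial in $\operatorname{erf}(\sqrt x)$. The finite channel law and the sensing cost are arbitrary.

\section{Numerical examples}\label{sec:ex}

Take $\mathcal H=\{1\}$, $\psi(x)=e^{-1/x}$ and $P_{\max}=10$, which corresponds to the link without channel measurements in \cite[Section VI]{varma}. Then $\bar\eta=e^{-0.1}$, and a pure rule with success probability $\eta$ uses the power $1/\log(1/\eta)$. Taking the convex envelope gives
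\[
c(\eta)=\begin{cases}e\eta&\text{for }0\le\eta\le1/e,\\ 1/\log(1/\eta)&\text{for }1/e\le\eta\le\bar\eta.\end{cases}
\]
Points of $(0,1/e)$ are flat and points of $(1/e,\bar\eta)$ are curved.

Let $a_S=1/8$ and $a_U=2$, so that $\mu=2^{1-4r}$ and SA3 holds for $0.304\le\mu<1$. The table compares the best one-state power $c(\eta_1)$ of Remark~\ref{rem:source} with the limit $c(r)$, and gives the order of $M(\eps)$ from Corollary~\ref{cor:exp}.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$r$&$\mu$&$c(\eta_1)$&$c(r)$&order of $M(\eps)$\\\hline
$1/2$&$0.500$&$4.48$&$1.44$&$\eps^{-1/2}$\\
$\sqrt2-1$&$0.634$&$3.16$&$1.13$&$\eps^{-5/6}$\\
$1/3$&$0.794$&$2.27$&$0.91$&$\log(1/\eps)$\\
$1/\sqrt{10}$&$0.832$&$2.11$&$0.86$&$\eps^{-1/3}\log(1/\eps)$
\end{tabular}
\end{center}
In each row, memory saves more than half of the power. The optimal power decreases as the rate is relaxed, but the memory needed to approach it is not monotone in $\mu$.

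The saving is much smaller when $a_S$ and $a_U$ are close. For the robot arm of \cite{varma}, with $a_S=0.98$, $a_U=1.0009$ and $\mu=0.999$, we find $r\approx0.0900$ and $\eta_1\approx0.0909$. A randomized one-state policy is then already within about one percent of the optimum.

\section{Conclusions}\label{sec:concl}

We have determined, up to constant factors, how many states a transmitter needs to guarantee a strictly feasible mean decay rate with nearly minimal power, at curved and flat points of the power curve. The required number of bits is thus known up to an additive constant. The number of states is the product of the range of a counter and of a resolution set by the rational approximations of $r$. The analysis relies on an i.i.d. channel, exact acknowledgements and free randomization. We have not determined the leading constants, nor the memory needed by deterministic machines.

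\appendices

\section{Proof of Lemma~\ref{lem:hidden}}\label{app:hidden}

The power $J$ is a convex combination of the stationary powers of the recurrent classes that are reached with positive probability. The mean power in state $i$ is at least $c(\eta(i))$. Hence one of these classes, $\mathcal S$, has a stationary law $\pi$ with $\sum_i\pi(i)c(\eta(i))\le c(r)+\eps$, that is,
\begin{equation}\label{eq:budget}
\lambda\sum_{i\in\mathcal S}\pi(i)(\eta(i)-r)+\sum_{i\in\mathcal S}\pi(i)\Gamma(\eta(i))\le\eps .
\end{equation}

Consider the irreducible nonnegative matrix
\[
K_{ij}:=\Ex\big[e^{\gamma(r-s(t))}\mathbf 1_{\{m(t+1)=j\}}\mid m(t)=i\big],\qquad i,j\in\mathcal S .
\]
By the Perron--Frobenius theorem, $K\xi=\varrho\xi$ for some $\varrho>0$ and some positive vector $\xi$. The original policy is in some state $i\in\mathcal S$ at some time $t_0$ with positive probability. The expectation in \eqref{eq:weak} at time $t_0+t$ is therefore at least a fixed positive multiple of $(K^t\mathbf 1)_i\ge\varrho^t\xi_i/\max_j\xi_j$. Thus $\varrho\le1$.

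Set $F(i):=\gamma^{-1}\log\xi_i$ and start with $m(0)\sim\pi$. Let $D(t):=Z(t+1)-Z(t)$, and let $\Ex_t$ denote the expectation given $m(0),\dots,m(t)$ and $s(0),\dots,s(t-1)$. Then $\Ex_t[e^{\gamma D(t)}]=\varrho\le1$, so $\Ex_t[D(t)]\le0$ by Jensen's inequality. By stationarity,
\[
0\le-\Ex[D(t)]=\Ex[\eta(m(0))]-r .
\]
Both terms on the left of \eqref{eq:budget} are thus nonnegative. This gives the first two claims, and also
\[
\Ex\big|\Ex_t[D(t)]\big|=-\Ex[D(t)]\le\eps/\lambda .
\]
Moreover, $\min\{x^2,|x|\}\le C(e^{\gamma x}-1-\gamma x)$ for all real $x$. Hence
\[
\Ex[\min\{D(t)^2,|D(t)|\}]\le-C\,\Ex[D(t)]\le C\eps .
\]

Write $D=D_1+D_2$ with $D_1:=D\mathbf 1_{\{|D|\le1\}}$. Then
\[
Z(t)=\sum_{i<t}\big(D_1(i)-\Ex_i[D_1(i)]\big)+\sum_{i<t}\big(D_2(i)-\Ex_i[D_2(i)]\big)+\sum_{i<t}\Ex_i[D(i)] .
\]
The first sum is a martingale with second moment at most $C\eps t$. The other two sums have mean absolute value at most $C\eps t$. So $\Ex|Z(t)|\le C(\sqrt{\eps t}+\eps t)$, which gives \eqref{eq:track} when $\eps t\le1$. When $\eps t>1$, \eqref{eq:track} is trivial.

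\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

Let $\ell:=j+z^2$ and $x:=\eps\Omega^2\ell$. The claim is trivial if $\ell=0$ or $x>1$. Otherwise, $x\le1$ and $\ell\ge1$, because $z$ is an integer when $j=0$. Since $Y(t)$ has the same law as $Y$, \eqref{eq:track} gives
\begin{equation}\label{eq:real}
\big|\Ex[g(Y+N(t)-rt)]-\Ex[g(Y)]\big|\le C\Omega\sqrt{\eps t}\qquad\text{for all }t\in\Zo.
\end{equation}
If $g$ is $1$-periodic, then $g(Y+N(j)-rj)=g(Y+z)$. Taking $t=j$ gives the bound $C\sqrt x\le Cx^{1/4}$.

Suppose now that $r$ is curved. We first replace the outcomes by independent ones. Given $m(0),s(0),\dots,s(i-1)$, the variable $s(i)$ is Bernoulli, and its parameter $\hat\eta_i$ is the conditional mean of $\eta(m(i))$. The relative entropy of $\mathrm{Bernoulli}(\eta)$ with respect to $\mathrm{Bernoulli}(r)$ is at most $(\eta-r)^2/(r(1-r))$. By Jensen's inequality, \eqref{eq:quad} and Lemma~\ref{lem:hidden}, we have $\Ex[(\hat\eta_i-r)^2]\le C\eps$.

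By the chain rule, the law of $(m(0),s(0),\dots,s(t-1))$ has relative entropy at most $C\eps t$ with respect to $\pi\otimes\mathrm{Bernoulli}(r)^{\otimes t}$. By Pinsker's inequality, these two laws are within $C\sqrt{\eps t}$ in total variation. Let $W$ be a random walk that is independent of $Y$, starts at $0$, and has steps distributed as $\mathrm{Bernoulli}(r)-r$. From \eqref{eq:real}, we obtain
\begin{equation}\label{eq:ideal}
\big|\Ex[g(Y+W(t))]-\Ex[g(Y)]\big|\le C\Omega\sqrt{\eps t}.
\end{equation}
The same bound holds for every translate of $g$.

Next, for $t\ge1$, write $W(t+j)=W(t)+z+X$. The variable $X$ is integer-valued and independent of $(Y,W(t))$, and $\Ex[X^2]=jr(1-r)+z^2\le\ell$. The binomial law with parameters $(t,r)$ is unimodal and its largest atom is at most $C/\sqrt t$. Shifting it by an integer $k$ therefore changes it by at most $C|k|/\sqrt t$ in total variation. Conditioning on $(Y,X)$, we get
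\[
\big|\Ex[g(Y+W(t+j))]-\Ex[g(Y+z+W(t))]\big|\le C\sqrt{\ell/t}.
\]
Apply \eqref{eq:ideal} to $g$ at time $t+j$ and to $g(\cdot+z)$ at time $t$. This gives
\[
\big|\Ex[g(Y+z)]-\Ex[g(Y)]\big|\le C\Big(\sqrt{\ell/t}+\Omega\sqrt{\eps(t+j)}\Big).
\]
Choose $t:=\lceil\ell/\sqrt x\rceil$. Then $t+j\le3\ell/\sqrt x$, and both terms in the parentheses are at most $\sqrt3\,x^{1/4}$.

\section{Proof of Corollary~\ref{cor:exp}}\label{app:cor}

If $r$ is rational, then $Q$ is bounded and $H\asymp\log(1/\eps)$. This gives the first row of the table.

Let $r$ be irrational, so that $Q\to\infty$ as $\eps\to0$. Suppose that $\|qr\|\ge c_0q^{-a}$ for some $a,c_0>0$ and all $q\in\Zp$. By \eqref{eq:Q}, $\eps Q^{a+2}\ge c_0$. The integer $q$ of Lemma~\ref{lem:arith}(ii) satisfies $q\ge(c_0Q)^{1/a}$ and $\eps Q^2q\le2$. Therefore
\begin{equation}\label{eq:Qbounds}
(c_0/\eps)^{1/(a+2)}\le Q\le\big(2c_0^{-1/a}/\eps\big)^{a/(2a+1)}.
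\end{equation}
For badly approximable $r$, we can take $a=1$. Then $Q\asymp\eps^{-1/3}$ and $H\asymp\log(1/\eps)$, which gives the second row.

In general, $\log H=o(\log(1/\eps))$, so it remains to find the lower and upper limits of $\log Q/\log(1/\eps)$. They lie between $1/(\omega+2)$ and $\omega/(2\omega+1)$. For $\omega<\infty$, this follows from \eqref{eq:Qbounds} by letting $a$ decrease to $\omega$. For $\omega=\infty$, it follows from $1\le Q\le\sqrt{2/\eps}$, which is a consequence of Lemma~\ref{lem:arith}(ii).

To see that both values are attained, let $q\to\infty$ along a sequence on which $\theta:=\|qr\|$ satisfies $\log(1/\theta)/\log q\to\omega$. First, $Q(\theta/q^2)\le q$, which gives the lower limit. Second, for integers $1\le k\le1/(2\theta)$, the distance from $kr$ to $q^{-1}\Zl$ is exactly $k\theta/q$. Thus $\|kr\|\ge k\theta/q>k^2\theta^2/q$ for all such $k$. Hence $Q(\theta^2/q)>1/(2\theta)$, which gives the upper limit. The third row is the case $\omega=1$.

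\end{document}
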